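\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Sharp limits on wobble control of a pendulum actuated\\ spherical robot in gentle turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A camera inside a pendulum actuated spherical robot tilts when the robot steers. Existing controllers damp this motion but do not tell us how much of it is unavoidable. We determine the least total travel of the lean and pitch angles, which we call shake, over all controls of both motors and all durations. The results are asymptotically sharp for gentle turns. They hold for the full nonlinear equations, under fixed limits on speed, pendulum stroke and tilt acceleration, and two explicit nondegeneracy conditions. If the yoke is free to pitch, a route of arcs and lines whose curvature varies by $\Delta$ in total needs shake $\Delta/\kappa+O(\Delta^2)$, where $\kappa$ is the usual ratio of curvature to lean. Ordinary leaning is therefore optimal to leading order. In the level-yoke model of Singhal, Modi, Gupta and Vachhani, with forward acceleration counted in place of pitch, ordinary leaning can be beaten by an explicit factor $\Gamma>1$ and by no more. We also find the least shake needed to enter a turn of curvature $k$ with the camera upright. It has order $k$ for the level yoke and $k^{2/3}$ for the free yoke, and we give both constants. The proofs use an adiabatic invariant whose error bound does not grow with time.
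\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$\phi,\theta,\psi,\beta$ & Heading, lean, forward spin and pendulum angles\\
$\chi$ & Pitch of the yoke, or scaled forward acceleration for a level yoke\\
$\Omega,w,\alpha$ & $\dot\phi$, $\dot\psi$ and $\theta+\beta$\\
$T_s,T_p$ & Rolling and pendulum torques\\
$r_h,r_p$ & Hull radius and offset of the pendulum's center of mass, $0<r_p\le r_h$\\
$m_t,m_p,\mu$ & Total mass, pendulum mass and $m_pr_p$\\
$I_h,I_y,I_p$ & Positive inertia constants of the hull, yoke and pendulum\\
$I_r,I_c,J$ & $I_h+m_tr_h^2$, \ $\mu r_h$ and $I_p+m_pr_p^2$\\
$D,G,\kappa$ & $I_h+2I_y$, \ $\mu g$ and $I_h/(Dr_h)$\\
$a,b,c$ & $I_r+I_y-I_c$, \ $J-I_c$ and $I_r-I_c$\\
$w_0,w_\pm$ & Cruising speed and speed limits\\
$\beta_{\max},A$ & Limits on pendulum angle and tilt acceleration\\
$k,N,W$ & Curvature, stored curvature and shake
\end{tabular}

\section{Introduction}

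The closed shell of a spherical robot makes it a good carrier for a camera. In a pendulum actuated design, the camera sits on an internal platform called the yoke. One motor turns the hull about the yoke, and another swings a pendulum sideways. The yoke leans with the hull, so steering disturbs the picture.

Some models of these robots treat driving and steering separately \cite{kayacan}. Coupled models reproduce the lateral oscillation known as wobble \cite{schroll,companion}. Singhal, Modi, Gupta and Vachhani \cite{source} study a coupled model in which the yoke cannot pitch. They join arcs and lines at a regulated speed and suppress wobble by blending feedback linearization with pendulum control. Their small-angle formulas tie the curvature of an arc to its mean lean:
\begin{equation}\label{law}
k\approx\kappa\theta,\qquad \kappa=\frac{I_h}{(I_h+2I_y)r_h}.
\end{equation}
If \eqref{law} bound every controller, the camera would have to tilt by a definite amount even after all oscillation had been removed.

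However, \eqref{law} is obtained by fixing the speed, linearizing and setting a constant of integration to zero. The same equations have upright turns, and neglected terms can change that constant during a long maneuver. Vizi et al.\ \cite{vizi} meet a similar situation for a unicycle: the linearized vehicle must tilt to steer, although untilted steady turns exist. A linear obstruction of this kind does not bound what a nonlinear controller can do. Indeed, Aguiar, Hespanha and Kokotovi\'c \cite{aguiar} show that freedom of timing can remove a performance limit altogether. We know of no earlier lower bound on the tilting of this robot that covers all controllers.

Our proofs use Chaplygin's reduction for rolling bodies of revolution \cite{chaplygin}, first-order averaging \cite{akn} and the idea of quasi-static steering \cite{coron}. One maneuver exploits forces quadratic in the control rates, as in vibrational control \cite{bressan}. The main new step is to bound every error by the total variation of the tilt, whatever the elapsed time. The contributions are as follows.

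\begin{itemize}
\item Section \ref{model} puts the level-yoke model of \cite{source}, and the same robot with a freely pitching yoke, into one form. It defines the shake $W$ and states the operating limits and two nondegeneracy assumptions under which the results hold.
\item Section \ref{analysis} constructs a function that equals the curvature on steady arcs at cruising speed. For small $W$, its changes are given explicitly up to a total error $O(W^2)$ over infinite time. This includes robots whose zero dynamics are unstable.
\item Section \ref{design} gives matching lower bounds and maneuvers for gentle turns. With a free yoke, the shake predicted by \eqref{law} cannot be improved to leading order. With a level yoke, the best improvement is an explicit factor (Theorem \ref{route}). Entering an upright turn has a linear cost in one model and a two-thirds power cost in the other (Theorem \ref{upright}).
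\end{itemize}

\section{Modeling and Dynamics}\label{model}

This section derives the equations that hold for every choice of motor torques and specifies the motions to be compared.

\subsection{Reference frames and yoke models}

Vectors are written in the frame $\mathbf e_1,\mathbf e_2,\mathbf e_3$ that turns with the heading $\phi$ about the upward vertical $\mathbf e_2$. In this frame the hull, yoke and pendulum have attitudes
\[
R_x(\theta)R_z(\psi),\qquad R_x(\theta)R_z(\chi),\qquad R_x(\theta)R_z(\chi)R_x(\beta).
\]
Their central inertia matrices are $I_h\diag(1,1,1)$, $I_y\diag(1,2,1)$ and $I_p\diag(1,0,1)$. The hull and yoke have their centers of mass at the center of the sphere. That of the pendulum is offset by $r_p\mathbf n$, where $\mathbf n=-R_x(\theta)R_z(\chi)R_x(\beta)\mathbf e_2$. The constants $a$, $c$, $a+b$ and $I_rJ-I_c^2$ are positive, while $b$ can have either sign.

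\begin{description}
\item[Free yoke] The pitch $\chi$ is a coordinate, and both torques are internal.
\item[Level yoke] An ideal constraint holds the pitch at zero, as in \cite{source}. We put $\chi=0$ in the attitudes and reuse the letter for
\begin{equation}\label{proxy}
\chi=-c\dot w/G.
\end{equation}
To first order, this is the constant pitch at which a free yoke produces the acceleration $\dot w$.
\end{description}

\subsection{Angular momentum equations}

Rolling without slipping gives the center the velocity $\mathbf v=r_h(-w\cos\theta,0,\dot\theta)$. Let a prime denote the inertial time derivative. Let $\boldsymbol\omega_H,\boldsymbol\omega_Y$ be the angular velocities of the hull and yoke, and $\mathbf I_Y$ the inertia tensor of the yoke. The angular momentum about the contact point is
\begin{equation}\label{mom}
\mathbf M=I_h\boldsymbol\omega_H+\mathbf I_Y\boldsymbol\omega_Y+J\mathbf n\times\mathbf n'
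+\mu\mathbf n\times\mathbf v+r_h\mathbf e_2\times(m_t\mathbf v+\mu\mathbf n').
\end{equation}
Since the contact point moves with velocity $\mathbf v$, the free yoke obeys
\begin{equation}\label{balance}
(\dot M_1+\Omega M_3,\ \dot M_2,\ \dot M_3-\Omega M_1)=\mu\mathbf n'\times\mathbf v+G\,\mathbf e_2\times\mathbf n .
\end{equation}
For the level yoke, the constraint torque is along $\mathbf e_3$. The first two components of \eqref{balance} remain valid, and we replace the third by \eqref{proxy}. For constant $\beta$, these two components are equations (18) and (17) of \cite{source}. In both models, the remaining two Lagrange--d'Alembert equations only determine $T_s$ and $T_p$.

Put $\hat b(\alpha)=J-I_c\cos\alpha$, so that $b=\hat b(0)$. When $\chi=\dot\chi=\dot\theta=0$, equation \eqref{mom} reads
\begin{equation}\label{frozenmom}
\begin{aligned}
M_1&=\hat b(\alpha)\dot\alpha,\\
M_2&=[I_h+I_y(1+\cos^2\theta)+J\sin^2\alpha]\Omega+(I_c\cos\theta\sin\alpha-I_h\sin\theta)w,\\
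M_3&=[I_y\sin\theta\cos\theta+(I_c-J\cos\alpha)\sin\alpha]\Omega+(I_r-I_c\cos\alpha)w\cos\theta,
\end{aligned}
\end{equation}
and \eqref{balance} becomes
\begin{equation}\label{frozen}
\begin{aligned}
\dot M_1&=-\Omega M_3-G\sin\alpha,\\
\dot M_2&=I_cw\cos\theta\cos\alpha\,\dot\alpha,\\
\dot M_3&=(\hat b(\alpha)\Omega+I_cw\cos\theta\sin\alpha)\dot\alpha .
\end{aligned}
\end{equation}
For the level yoke the last equation is $\dot w=0$.

Let $\sigma=M_3/c$ for the free yoke and $\sigma=w$ for the level yoke, and put $\xi=(\theta,\alpha,M_1,M_2,\sigma)$. At $\theta=0$, the map $(\Omega,w)\mapsto(M_2,M_3)$ has determinant
\[
D(I_r-I_c\cos\alpha)+(I_rJ-I_c^2)\sin^2\alpha>0 .
\]
Thus, when $\hat b(\alpha)\neq0$ and $\theta,\chi$ are small, we can solve for $(\dot\alpha,\Omega,w)$ in either model. This gives a smooth system
\begin{equation}\label{sys}
\dot\xi=f(\xi,\chi,\dot\theta,\dot\chi).
\end{equation}
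The function $f$ is a polynomial of degree at most two in $(\dot\theta,\dot\chi)$. For the level yoke it does not involve $\dot\chi$. We define vector fields $f_0,f_1$ by
\[
f(\xi,\chi,0,0)=f_0+\chi f_1+O(\chi^2).
\]
Left-right reflection preserves \eqref{sys}. It changes the signs of $\theta,\alpha,M_1,M_2$ and fixes $\sigma,\chi$.

\subsection{Admissible motions and shake}

Fix a cruising speed $w_0>0$, finite limits $w_-<w_0<w_+$, a stroke $0<\beta_{\max}<\pi/2$ and a number $A>0$. A motion on $[0,\infty)$ is \emph{admissible} if:
\begin{itemize}
\item it starts from steady, upright, straight rolling at speed $w_0$;
\item $|\beta|\le\beta_{\max}$ and $w_-<w<w_+$ throughout;
\item $\dot\theta$ is $A$-Lipschitz. For the free yoke, so is $\dot\chi$. For the level yoke, $\chi$ is locally absolutely continuous.
\end{itemize}
The torques are otherwise arbitrary. The \emph{shake} of the motion is
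\[
W=W_\theta+W_\chi,\qquad W_\theta=\int_0^\infty|\dot\theta|\,dt,\qquad W_\chi=\int_0^\infty|\dot\chi|\,dt .
\]
We write $\varrho=|\dot\theta|+|\dot\chi|$. Integrating $\dot\theta$, $\dot\chi$, $\dot\theta\ddot\theta$ and $\dot\chi\ddot\chi$ gives
\begin{equation}\label{rates}
|\theta|+|\chi|\le W,\qquad \dot\theta^2\le2AW,\qquad\text{and, for the free yoke, }\ \dot\chi^2\le2AW.
\end{equation}

A motion is \emph{steady} if $\chi=0$ and $\theta,\beta,\Omega,w$ are constant. A \emph{cruise} is a steady motion with $w=w_0$. Its path has signed curvature $k=\Omega/(r_hw_0\cos\theta)$, and it is \emph{upright} if $\theta=0$. A finite maneuver that ends in a steady motion is understood to continue with that motion.

\begin{assumption}\label{A1}
$\hat b(\beta)\ne0$ for $|\beta|\le\beta_{\max}$.
\end{assumption}
\begin{assumption}\label{A2}
$bcI_hw^2\neq aGD$ for $w_-\le w\le w_+$.
\end{assumption}

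Assumption \ref{A1} is in force throughout. It says that, at zero tilt, $T_p$ affects $\ddot\theta$ over the whole stroke, which the feedback linearization in \cite{source} also requires. Assumption \ref{A2} is used only to construct maneuvers. It always holds if $b<0$. With the value $I_p=m_pr_p^2/3$ of \cite{source}, it also holds whenever $w_\pm^2\le3g/r_h$.

The constants $C$, and those implied by $O(\cdot)$, depend only on the robot and on $w_0,w_\pm,\beta_{\max},A$. They never depend on the duration of a motion.

\section{Long-time analysis of nearly steady motion}\label{analysis}

This section finds what changes the curvature when the shake is small. The two models differ only through the following constants:
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|}\hline
 & $K$ & $\lambda$\\\hline
Level yoke & $\dfrac{I_cc}{GD}$ & $0$\\\hline
Free yoke & $0$ & $\dfrac{\mu I_y(a+b)}{bcDw_0}$\\\hline
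\end{tabular}
\end{center}
Define
\begin{equation}\label{gamma}
q(s)=e^{K(w_0^2-s^2)/2},\qquad
\gamma(s)=\frac1{w_0}\Big(sq(s)+\int_s^{w_0}q\Big),\qquad
\Gamma=\max\{|\gamma(w_-)|,|\gamma(w_+)|\}.
\end{equation}
We have $\gamma(w_0)=1$ and $\gamma'(s)=-Ks^2q(s)/w_0$. Hence $\Gamma$ is the supremum of $|\gamma|$ on $(w_-,w_+)$. For the level yoke $\Gamma>1$. For the free yoke $\gamma\equiv1$ and $\Gamma=1$.

\subsection{Model simplification}

We first make an exact change of coordinates.

\begin{lemma}\label{coords}
Near the segment of upright straight motions with speeds in $[w_--1,w_++1]$, there are smooth coordinates $(x,s)$ for $\xi$, with $x=(\theta,y,u_1,u_2)$, that have the following properties.
\begin{enumerate}
\item[(a)] Reflection acts by $x\mapsto-x$. The steady motions are the points with $u=0$, and there $y=\Omega$ and $s=w$. For the level yoke, $s=w$ everywhere.
\item[(b)] $f_0=\nu Z$, where $Z=u_2\partial_{u_1}-\sgn(b)\,u_1\partial_{u_2}$ and the smooth function $\nu$ has the sign of $b$.
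\item[(c)] $f_1s=-G/c+O(|x|)$. At $u=0$,
\[
\frac{f_1y}{f_1s}=\frac{I_h}{D}\theta+Ksy+O(|x|^2).
\]
\item[(d)] At $x=0$ and $\chi=0$, for all values of the rates,
\[
\dot y=\frac{I_h}{D}s\dot\theta+r_hw_0\lambda\,\dot\theta\dot\chi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $x$ first denotes $(\theta,\alpha,M_1,M_2)$, whose size is comparable to that of the final coordinates. The last two equations of \eqref{frozen} form a linear differential equation for $(M_2,\sigma)$ with independent variable $\alpha$. Let $(P,S)$ be the value at $\alpha=0$ of its solution through a given state. Then $\theta,P,S$ are first integrals of $f_0$, and
\[
P=M_2-I_c\sigma\alpha+O(|x|^2),\qquad S=\sigma+O(|x|^2).
\]
On each level set we have $\dot\alpha=M_1/\hat b$ and $\dot M_1=F(\alpha;\theta,P,S)$, where
\[
F=-G\alpha-cS(P+I_hS\theta)/D+O(|x|^2).
\]
So $F$ has a unique small zero $\alpha_*(\theta,P,S)$. Let $(y,s)$ be the values of $(\Omega,w)$ at this zero. Then
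\begin{equation}\label{ylin}
Dy=M_2-I_c\sigma\alpha+I_h\sigma\theta+O(|x|^2),\quad
s=\sigma+O(|x|^2),\quad
\alpha_*=-csy/G+O(|x|^2),
\end{equation}
and $(y,s)$ can replace $(P,S)$ as coordinates.

Write $-\int_{\alpha_*}^\alpha\hat bF\,d\alpha=\frac12(\alpha-\alpha_*)^2Q$. The function $Q$ is smooth and equals $bG$ at $x=0$. Set
\[
u_1=(\alpha-\alpha_*)\sqrt{|Q|},\qquad u_2=M_1,\qquad \nu=\partial_\alpha u_1/\hat b .
\]
Along $f_0$ we get $\dot u_1=\nu u_2$ and $\dot u_2=F=-\sgn(b)\nu u_1$. Every step respects the reflection. This proves (a) and (b).

For (c), put $\dot\theta=\dot\chi=0$ and discard terms of order $|x|^2$ or $\chi^2$. For the free yoke,
\[
\mathbf n=(\chi,-1,-\alpha),\qquad \mathbf n'=(0,0,-\dot\alpha-\Omega\chi),\qquad \sigma=w .
\]
Equation \eqref{balance} gives $c\dot\sigma=-G\chi$ and $\dot M_2=I_cw(\dot\alpha+\Omega\chi)$. We have $f_0y=0$, and $f_1$ is tangent to $x=0$ by symmetry. Hence \eqref{ylin} gives, to this order,
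\begin{equation}\label{cancel}
D\dot y=\Big(I_h\theta-I_c\alpha-\frac{I_cc}{G}w\Omega\Big)\dot\sigma .
\end{equation}
For the level yoke, $\Omega\chi$ is absent from $\mathbf n'$, so the last term in the bracket is absent. Substituting $\alpha=\alpha_*$ proves (c) in both cases.

For (d), at $x=0$ and $\chi=0$ the free yoke has $\mathbf n=-\mathbf e_2$, $\mathbf n'=(\dot\chi,0,-\dot\alpha)$ and $\Omega=0$. Equations \eqref{mom} and \eqref{balance} give exactly
\[
0=M_1=a\dot\theta+b\dot\alpha,\qquad
c\sigma=cw+(b+I_y)\dot\chi,\qquad
\dot M_2=I_c(w\dot\alpha-\dot\theta\dot\chi).
\]
Therefore
\[
D\dot y=I_hs\dot\theta+I_c\Big(\frac{a(b+I_y)}{bc}-1\Big)\dot\theta\dot\chi .
\]
Since $a(b+I_y)-bc=I_y(a+b)$, this is (d). For the level yoke, the terms in $\dot\chi$ are absent.
\end{proof}

Equation \eqref{cancel} explains the difference between the models. Accelerating a pendulum that hangs to one side produces a yaw torque. A free pendulum also swings forward, and in a steady turn the centrifugal force on it cancels that torque to first order. A level yoke prevents the cancellation.

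\subsection{Formulation of the stored curvature}

Let $\mathcal U=\{|x|\le\eta,\ s\in[w_--1,w_++1]\}$, with $\eta$ small and fixed. We now define the \emph{stored curvature} $N$. Roughly, it is the curvature that the robot would have after returning slowly to cruising speed at its present lean.

\begin{lemma}\label{stored}
There is a smooth function $N=N_0(x,s)+\chi N_1(x,s)$ that equals $k$ on the cruises in $\mathcal U$. While an admissible motion with small $W$ stays in $\mathcal U$,
\begin{equation}\label{Ndot}
\dot N=\kappa\gamma(s)\dot\theta+\lambda\dot\theta\dot\chi+\mathcal R,
\end{equation}
where
\begin{equation}\label{Rbound}
|\mathcal R|\le C|x|\chi^2+C(|x|+|\chi|)\varrho+
\begin{cases}0,&b>0,\\ C|\chi||u|^2,&b<0.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=f_1/\nu$. If $b>0$, let $\bar Y$ be the average of $Y$ under the rotations $e^{tZ}$ of the $u$-plane. If $b<0$, obtain $\bar Y$ by evaluating the $y$ and $s$ components of $Y$ at $u=0$ and setting its other components to zero.

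In both cases $\bar Y$ commutes with $Z$ and with reflection, and it is tangent to $u=0$ and to $x=0$. Its $y$ and $s$ components agree with those of $Y$ on $u=0$, and $\bar Ys\ne0$. For small $\eta$, we can therefore follow $\bar Y$ from any point of $\mathcal U$ to the slice $s=w_0$. Call the resulting smooth map $\Pi$, and put
\[
N_0=\frac{y}{r_hw_0\cos\theta}\circ\Pi .
\]
Then $N_0$ is odd in $x$, equals $k$ on cruises, and satisfies $ZN_0=\bar YN_0=0$. Since $ZN_0=0$, it has no term linear in $u$. Integrating the equation in Lemma \ref{coords}(c) gives
\begin{equation}\label{Nlin}
N_0=\frac1{r_hw_0}\Big(q(s)y+\frac{I_h}D\theta\int_s^{w_0}q\Big)+O(|x|^2).
\end{equation}

Suppose $b>0$, and let $H_0$ be any smooth function with $ZH_0=\bar YH_0=0$. Then $YH_0$ has mean zero on each orbit of $Z$. Integration by parts shows that
\begin{equation}\label{corr}
H_1=-\frac1{2\pi}\int_0^{2\pi}t\,(YH_0)\circ e^{tZ}\,dt
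\qquad\text{satisfies}\qquad f_0H_1+f_1H_0=0 .
\end{equation}
Define $N_1$ from $N_0$ in this way.

If $b<0$, write $YN_0=l_1u_1+l_2u_2+O(|u|^2)$, where $l_1,l_2$ depend on $(\theta,y,s)$. Put $N_1=-l_1u_2-l_2u_1$. Then $f_0N_1+f_1N_0=O(|u|^2)$. In both cases $N_1$ is odd in $x$.

By \eqref{sys}, $\dot N$ is a polynomial of degree at most two in $(\dot\theta,\dot\chi)$ with smooth coefficients. Its constant term is $\chi(f_0N_1+f_1N_0)$ plus a Taylor remainder of order $\chi^2$. That remainder is odd in $x$, so it is $O(|x|\chi^2)$.

Every other monomial is $O(\varrho)$ by \eqref{rates}; for the level yoke, $\dot\chi$ occurs only linearly. Evaluating the coefficients of these monomials at $x=0$, $\chi=0$ therefore makes an error $O((|x|+|\chi|)\varrho)$. By \eqref{Nlin} and Lemma \ref{coords}(d), what remains is $\kappa\gamma(s)\dot\theta+q(s)\lambda\dot\theta\dot\chi$. Finally, $q\lambda=\lambda$ in both models.
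\end{proof}

\subsection{Analysis of the remainder}

The bound \eqref{Rbound} contains terms without a factor $\varrho$. We must show that these do not accumulate, and that the motion cannot leave $\mathcal U$.

\begin{proposition}\label{main}
There is $W_0>0$ such that every admissible motion with $W\le W_0$ stays in $\mathcal U$ and satisfies
\[
\sup_{t\ge0}|x(t)|\le CW,\qquad \int_0^\infty|\mathcal R|\,dt\le CW^2 .
\]
\end{proposition}

\begin{proof}
Let $[0,T]$ be any interval on which the motion stays in $\mathcal U$, and let $X=\max_{[0,T]}|x|$. By \eqref{rates}, $|s-w|\le C(\eta+\sqrt W)<1$ there. So an exit can occur only through $|x|=\eta$.

Lemma \ref{coords} gives
\[
\dot s=-\big(G/c+O(\eta+W)\big)\chi+O(\varrho).
\]
Multiply by $\chi$ and integrate by parts. Since $s$ is bounded,
\begin{equation}\label{chi2}
\frac{G}{2c}\int_0^T\chi^2\,dt\le|s(T)\chi(T)|+\int_0^T|s\dot\chi|\,dt+CW^2\le CW .
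\end{equation}

\medskip\noindent\textbf{Long pendulum ($b>0$).}
Equations \eqref{Rbound} and \eqref{chi2} give
\begin{equation}\label{Rint}
\int_0^T|\mathcal R|\,dt\le CW(X+W).
\end{equation}
Thus $|N|\le CW$ and $|N_0|\le CW$. Since $\partial_yN_0$ is bounded away from zero by \eqref{Nlin}, we obtain $|y|\le C(W+|u|)$.

To bound $u$, put $E_0=|u|^2\circ\Pi$. It is comparable to $|u|^2$, because the flow of $\bar Y$ preserves $u=0$. Define $E_1$ from $E_0$ by \eqref{corr}, and let $E=E_0+\chi E_1$. Both $E_0$ and $E_1$ are even and vanish at $x=0$, so they are $O(|x|^2)$. By \eqref{corr},
\[
|\dot E|\le C|x|(\chi^2+\varrho).
\]
With \eqref{chi2}, this gives $|u|^2\le CXW$. Altogether $X\le CW+C\sqrt{XW}$, and hence $X\le CW$. For small $W_0$ no exit is possible, and \eqref{Rint} completes this case.

\medskip\noindent\textbf{Short pendulum ($b<0$).}
Here $\nu\le-\nu_0<0$ on $\mathcal U$, and
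\begin{equation}\label{hyp}
\dot u_1=\nu u_2+O(|\chi|+\varrho),\qquad \dot u_2=\nu u_1+O(|\chi|+\varrho).
\end{equation}
It follows that $\frac{d}{dt}(u_1u_2)\le-\frac12\nu_0|u|^2+C(\chi^2+\varrho)$. Hence $\int_0^T|u|^2dt\le C(X^2+W)$. Since $|\chi|\le W$, estimate \eqref{Rint} holds again. Now $N_0$ does not depend on $u$, so $|y|\le CW$. Integrating the stable equation for $u_1+u_2$ forward in time gives $|u_1+u_2|\le CW$.

Suppose that a sequence of admissible motions with $W\to0$ reaches $|x|=\eta$. A subsequence of the first such states converges to a state with
\[
\theta=y=u_1+u_2=0,\qquad |u|=\eta.
\]
By reflection we may assume $\alpha>0>M_1$ at this state. At $\theta=0$, the pair $\Omega\equiv0$, $w\equiv s$ solves the last two equations of \eqref{frozen} for every $\alpha(t)$, and it is the solution with $y=0$. So the orbit of $f_0$ through the limit state satisfies
\[
\dot\alpha=M_1/\hat b(\alpha),\qquad \dot M_1=-G\sin\alpha .
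\]
By Assumption \ref{A1}, $\hat b<0$ on an interval slightly larger than $[0,\beta_{\max}]$. On that interval $M_1$ decreases and $\dot\alpha$ has a positive lower bound. The orbit therefore passes $\beta_{\max}$ in finite time.

System \eqref{sys} is smooth near this piece of orbit. By \eqref{rates}, all the inputs that occur in it tend to zero uniformly. Continuous dependence then forces the motions themselves to violate $|\beta|\le\beta_{\max}$, a contradiction.

Thus, for small $W_0$, the motion stays in $\mathcal U$ forever. The function $u_1-u_2$ is then bounded, and integrating its equation in \eqref{hyp} backward from infinity gives $|u_1-u_2|\le CW$. Hence $X\le CW$, and \eqref{Rint} finishes the proof.
\end{proof}

\section{Maneuver design}\label{design}

Equation \eqref{Ndot} offers two ways to change the curvature. The robot can lean at a well chosen speed, or it can lean and pitch together quickly. This section turns both into exact maneuvers and shows that they are optimal to leading order. The constructions use Assumption \ref{A2}.

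\subsection{Approach}

Regard $(x,s,\chi)\in\mathbb R^6$ as the state and $v=(\dot\theta,\dot\chi)$ as the input. The shake is then $\|v\|_{L^1}$, with the $\ell^1$ norm on $\mathbb R^2$. At upright straight rolling with speed $\bar s\in[w_-,w_+]$, the linearization is
\[
b\dot\alpha=M_1-a\dot\theta,\qquad
\dot M_1=-G\alpha-c\bar sy,\qquad
D\dot y=I_h\bar s\dot\theta,\qquad
c\dot s=-G\chi .
\]
The pair $(s,\chi)$ is controllable by $\dot\chi$. On the subspace $Dy=I_h\bar s\theta$, the Kalman vectors of $(\theta,\alpha,M_1)$ are
\[
(1,-a/b,0),\qquad (0,0,d),\qquad (0,d/b,0),\qquad d=aG/b-cI_h\bar s^2/D\neq0 .
\]
So the reachable subspace $\mathcal C$ is the hyperplane $Dy=I_h\bar s\theta$.

Let $(\mathsf A,\mathsf B)$ be the linearization at a nearby steady motion. The steady motions form the three-dimensional set $u=0$, $\chi=0$, so $\mathsf A$ has rank at most three. Since $\mathcal C\subset\operatorname{im}\mathsf A+\operatorname{im}\mathsf B$, we have $\dim\mathcal C\le5$. By continuity, $\mathcal C$ is still a hyperplane on which $(\theta,u,s,\chi)$ are coordinates. Fix a small $\eta_1>0$ such that this holds for all steady motions with $|x|\le\eta_1$ and $s\in[w_-,w_+]$.

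\begin{lemma}[Slow steps]\label{slow}
For each $\epsilon>0$ there is $h_0>0$ with the following property. From any of these steady motions, and for any $|h|\le h_0$, the robot can reach
\begin{itemize}
\item a steady motion with the same speed and lean changed by $h$, with shake at most $(1+\epsilon)|h|$;
\item a steady motion with the same lean and speed changed by $h$, with shake at most $\epsilon|h|$.
\end{itemize}
The input is smooth and compactly supported, has $C^1$ norm at most $\epsilon$, and keeps the state within $\epsilon$ of its initial value.
\end{lemma}

\begin{proof}
Fix a steady motion $\zeta_0$. Let $z\in\mathcal C$ have $u=0$, $\chi=0$, and $(\theta,s)=(1,0)$ or $(0,1)$. This vector is tangent to the steady motions, so $\mathsf Az=0$. Choose a smooth input $v_0$, supported in $(0,1)$, that steers the linearization from $0$ to $z$. Its integral is $(1,0)$ or $(0,0)$, respectively.

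Let $p$ be a smooth probability density supported in $(0,1)$, and put $p_\tau(t)=p(t/\tau)/\tau$. Since $\mathsf Az=0$, the input $p_\tau*v_0$ also steers $0$ to $z$, in time $\tau+1$. Moreover,
\[
\Big\|p_\tau*v_0-p_\tau\int v_0\Big\|_{L^1}\le\frac{\|p'\|_{L^1}\|v_0\|_{L^1}}{\tau}.
\]
Fix $\tau$ so that this is less than $\epsilon/2$.

Choose smooth inputs $v_1,\dots,v_5$, supported in $(0,\tau+1)$, whose linear responses span $\mathcal C$. Apply $h\,p_\tau*v_0+\sum_jc_jv_j$ to the nonlinear system, starting from a steady motion $\zeta$ near $\zeta_0$. The implicit function theorem gives smooth $c_j(\zeta,h)$ for which $(\theta,u,s,\chi)$ has exactly the required final value. They satisfy $c_j(\zeta,0)=0$ and $\partial_hc_j(\zeta_0,0)=0$. So $\|\sum_jc_jv_j\|_{L^1}\le\epsilon|h|/2$ for $(\zeta,h)$ near $(\zeta_0,0)$. A finite cover of the compact set of initial motions gives a uniform $h_0$. Reducing $h_0$ gives the last assertion.
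\end{proof}

\begin{lemma}[Corrections]\label{fix}
For sufficiently small $\delta$, each of the following takes unit time and a smooth, compactly supported input of $C^1$ norm $O(\delta)$.
\begin{enumerate}
\item[(a)] From a cruise with sufficiently small $|x|$, reaching a cruise whose curvature differs by any given amount of size at most $\delta$.
\item[(b)] From a state within $\delta$ of upright straight rolling at speed $w_0$, reaching an upright cruise.
\end{enumerate}
\end{lemma}

\begin{proof}
At upright straight rolling with speed $w_0\ne0$, both $(y,u,s,\chi)$ and $(\theta,u,s,\chi)$ are coordinates on $\mathcal C$. Take five inputs whose linear responses span $\mathcal C$. Apply the implicit function theorem to the final value of $(y/(r_hw_0\cos\theta),u,s,\chi)$ for (a), and of $(\theta,u,s,\chi)$ for (b). The five coefficients depend smoothly on the initial state and the target. They vanish when the initial state is already a cruise that meets the target.
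\end{proof}

\subsection{Results}

A \emph{route} is a finite sequence of curvatures $k_0=0,k_1,\dots,k_n$. A motion follows the route if it cruises with these curvatures on successive time intervals. The transitions may have any length and shape. Put $\Delta=\sum_{i=1}^n|k_i-k_{i-1}|$.

\begin{theorem}\label{route}
Under Assumptions \ref{A1} and \ref{A2}, for every route with sufficiently small $\Delta$, the infimum of the shake over admissible motions that follow it is
\[
W^*=\frac{r_h(I_h+2I_y)}{I_h\,\Gamma}\,\Delta+O(\Delta^2).
\]
Here $\Gamma=1$ for the free yoke, and $\Gamma>1$ is given by \eqref{gamma} for the level yoke. The error is uniform in $n$. The lower bound needs only Assumption \ref{A1}.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} We may assume $W\le\Delta/(\kappa\Gamma)$, so Proposition \ref{main} applies. Since $N=k_i$ on the $i$th cruise, \eqref{rates} and \eqref{Ndot} give
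\[
\Delta\le\int_0^\infty|\dot N|\,dt
\le\kappa\Gamma W_\theta+|\lambda|\sqrt{2AW}\,W_\chi+CW^2
\le\kappa\Gamma W+C\Delta^2
\]
for small $\Delta$.

\textbf{Construction.} Assume $\Delta>0$ and put $\epsilon=\Delta^2/n$. Choose $s_*\in(w_-,w_+)$ with $|\gamma(s_*)|\ge\max\{1,\Gamma-\Delta\}$, taking $s_*=w_0$ for the free yoke. The $i$th transition has four stages:
\begin{enumerate}
\item Change the speed to $s_*$.
\item Change the lean by $h_i=(k_i-k_{i-1})/(\kappa\gamma(s_*))$.
\item Return the speed to $w_0$.
\item Correct the curvature to $k_i$ by Lemma \ref{fix}(a).
\end{enumerate}
Divide the first three stages into steps from Lemma \ref{slow}. We can make their total shake at most $|h_i|+\epsilon$, with $|s-s_*|\le\epsilon$ during stage 2. By \eqref{Ndot}, the curvature after stage 3 misses $k_i$ by at most
\[
\delta_i=C\epsilon+\int_{\text{stages 1--3}}|\mathcal R|\,dt .
\]

We check by induction that every step is available and that the accumulated shake never exceeds $2\Delta/\kappa$. Suppose this is true so far. Apply Proposition \ref{main} to the motion continued steadily from its present state. It gives $|x|=O(\Delta)$, and it bounds the sum of all the $\delta_i$ determined so far by $C\Delta^2$. Thus the next step or correction is available, and it is small enough to be admissible. After it, the shake is at most
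\[
\sum_i|h_i|+n\epsilon+C\Delta^2\le\frac{\Delta}{\kappa\Gamma}+C\Delta^2 .
\]
For small $\Delta$, this closes the induction and proves the upper bound.
\end{proof}

A line, an arc of radius $\rho$ and another line, as in \cite{source}, have $\Delta=2/\rho$. Their least shake is therefore
\[
\frac{2r_h(I_h+2I_y)}{I_h\Gamma\rho}+O(\rho^{-2}).
\]
For a level yoke held at constant speed, $\gamma(s)=1$ throughout, and the lower bound holds with $\Gamma$ replaced by $1$. No pendulum controller alone can then beat \eqref{law} to leading order. The gain comes from changing the lean at one speed and turning at another. For example, if $w_-\le0$, leaning near standstill gains the factor
\[
\gamma(0)=\sum_{j\ge0}\frac{(Kw_0^2)^j}{1\cdot3\cdots(2j+1)},
\]
which is about $4.4$ when $Kw_0^2=4$. This gain disappears once the yoke is allowed to pitch.

In the construction, $W_\chi=O(\Delta^2)$. Theorem \ref{route} consequently holds, with the same proof and leading term, for the cost $W_\theta+\omega W_\chi$ with any fixed $\omega>0$. The scaling in \eqref{proxy} does not affect the answer.

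We next ask that the camera be upright during the turn itself.

\begin{theorem}\label{upright}
Under Assumptions \ref{A1} and \ref{A2}, for sufficiently small $k>0$, the infimum of the shake over admissible motions that reach an upright cruise of curvature at least $k$ is
\[
W^*_{\rm up}=
\begin{cases}
\dfrac{2k}{\kappa\,(\gamma(w_-)-\gamma(w_+))}+O(k^2)&\text{for the level yoke},\\[3ex]
\Big(\dfrac{6k}{|\lambda|\sqrt A}\Big)^{2/3}+O(k)&\text{for the free yoke}.
\end{cases}
\]
The lower bounds need only Assumption \ref{A1}.
\end{theorem}

\begin{proof}
For the lower bounds, we may assume that $W$ is at most the stated leading term, so Proposition \ref{main} applies. All integrals run up to the time when the cruise is reached. In particular, $\int\dot\theta=\int\dot\chi=0$.

\textbf{Level yoke.} Since $\int\dot\theta=0$, we may subtract $\frac12(\gamma(w_-)+\gamma(w_+))$ from $\gamma$ when integrating \eqref{Ndot}. This gives
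\[
k\le\tfrac12\kappa(\gamma(w_-)-\gamma(w_+))W+CW^2,
\]
which is the lower bound.

For the construction, choose $s_\pm\in(w_-,w_+)$ within $k$ of $w_\pm$, and set
\[
h=\frac{k+C_1k^2}{\kappa(\gamma(s_-)-\gamma(s_+))}.
\]
Using Lemma \ref{slow}, lean by $h$ at speed $s_-$, return to zero lean at speed $s_+$, and resume speed $w_0$. As before, fine enough steps give shake at most $2h+k^2$ and final curvature at least $k+C_1k^2-Ck^2$. The constant $C$ is independent of $C_1$ as long as $C_1k\le1$. Take $C_1=C$.

\textbf{Free yoke.} Integrating \eqref{Ndot} shows that the final curvature is
\begin{equation}\label{kfinal}
\lambda\int\dot\theta\dot\chi\,dt+O(W^2).
\end{equation}
Consider a maximal open interval on which $\dot\theta\neq0$, and let $l$ be the lean travelled on it. After a travel of $z$, the acceleration limit gives $\dot\theta^2\le2A\min\{z,l-z\}$. The integral of $\dot\theta^2$ over the interval is thus at most
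\[
2\int_0^{l/2}\sqrt{2Az}\,dz=\tfrac23\sqrt A\,l^{3/2}.
\]
The rising intervals have total travel at most $W_\theta/2$, and so do the falling ones. Hence
\[
\int\dot\theta^2dt\le\tfrac43\sqrt A\,(W_\theta/2)^{3/2}.
\]
The same argument applies to $\chi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sharp}
\Big|\int\dot\theta\dot\chi\,dt\Big|
\le\tfrac43\sqrt A\Big(\frac{W_\theta W_\chi}{4}\Big)^{3/4}
\le\tfrac16\sqrt A\,W^{3/2}.
\end{equation}
With \eqref{kfinal}, this gives $k\le\frac16|\lambda|\sqrt A\,W^{3/2}+CW^2$, which implies the lower bound.

For the construction, let $\ddot\theta$ equal $A,-A,-A,A$ on four consecutive intervals of length $\tau$, and put $\chi=\sgn(\lambda)\theta$. This pulse has shake $4A\tau^2$ and attains equality in \eqref{sharp}. Its input $v$ is $O(\tau)$, so the state stays within $O(\tau^2)$ of its initial value. The derivative of the state is therefore $\mathsf Bv+O(\tau^2)$. Since $\int v=0$, the state ends within $O(\tau^3)$ of upright straight rolling at speed $w_0$, with $v=0$.

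Lemma \ref{fix}(b) now reaches an upright cruise with additional shake $O(\tau^3)$. The whole motion is admissible for small $\tau$. By \eqref{kfinal}, its final curvature is $\frac43|\lambda|A^2\tau^3+O(\tau^4)$. Choose $\tau$ so that
\[
\tfrac43|\lambda|A^2\tau^3=k+C_1k^{4/3},
\]
with $C_1$ sufficiently large. For small $k$, the curvature is then at least $k$, and the shake $4A\tau^2+O(\tau^3)$ has the stated value.
\end{proof}

For the free yoke, \eqref{rates}, \eqref{Ndot} and Proposition \ref{main} also show that every cruise reached by an admissible motion with small shake satisfies
\[
|k-\kappa\theta|\le CW^{3/2}.
\]
This is the form of \eqref{law} that holds for all controllers and all times. Theorem \ref{upright} shows that the exponent $3/2$ cannot be increased.

\section{Conclusion and future work}

We have found, to leading order, the least shake with which a pendulum actuated spherical robot can follow a gentle route or enter a gentle upright turn, under Assumptions \ref{A1} and \ref{A2}. With a free yoke, leaning slowly into each arc is optimal for following a route, and an upright turn costs much more. With a level yoke, speed changes improve on ordinary leaning by exactly the factor $\Gamma$. A planner built on the level-yoke model could thus rely on a steering effect that a freely pitching robot does not have.

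The lower bounds count pitch, or its substitute \eqref{proxy}, as part of the cost, and we make no claim when it is free of charge. The maneuvers are open loop, and the slow ones may take a long time. Tight turns, deadlines, friction against spinning at the contact point and tests on hardware remain to be studied.

\end{document}
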